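# A Tight 9/8 Limit on Generalizing Two-Phase Routing in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-phase routing carries every traffic matrix of the hose model over tunnels whose bandwidths never change. In its basic form, the share of traffic relayed by a node is the same for all sources and destinations. Kodialam, Lakshman, Orlin, and Sengupta noted that throughput might rise if these fixed split ratios could depend on the source and the destination. We determine the largest possible gain in symmetric networks, where every link has the same capacity in both directions and every node has equal ingress and egress capacity. The best earlier upper bound known to us is 2. We prove that the gain is at most 9/8 on every symmetric network and that this constant cannot be lowered. The same tight bound holds when a third phase with its own tunnels is added. If the three phases may share circuits, the gain is at most $\frac98(1+2p)$, where $p$ is the largest share of the total ingress capacity at one node. With six phases and shared circuits, the gain can approach 8/7. If either symmetry assumption is dropped, the bound 9/8 fails already for two phases.**

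***Index Terms*—Hose traffic model, IP-over-optical, oblivious routing, throughput bounds, traffic split ratios, two-phase routing, Valiant load balancing.**

## I. Introduction

A backbone operator who cannot predict traffic would like to configure the network once and then leave it alone. Two-phase routing [2], [5] makes this possible. Each source sends a fixed fraction $\alpha_k$ of its traffic to node $k$, which forwards it to the destination. The tunnel bandwidths depend only on these fractions and on the ingress–egress capacities. Kodialam, Lakshman, Orlin, and Sengupta [1] gave a linear program and a fully polynomial time approximation scheme (FPTAS) for maximizing the throughput of this *basic* scheme.

The basic scheme has two attractions in [1]. It supports indirection, because a source need not know where a packet is going. It also needs only a static optical layer. An operator who cares about the second property alone can choose separate ratios $\alpha_k^{ij}$ for every source $i$ and destination $j$. The possibility of gaining throughput in this way is raised in [1, Section V]. The operator could also groom traffic at two intermediate routers instead of one.

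We ask how much these changes can gain. Our setting is that of the Rocketfuel experiments in [1]: link capacities are symmetric, and ingress capacity equals egress capacity at every node. In this setting the basic scheme is known to achieve half the throughput of any scheme [3], [4]. To our knowledge, no better constant has been published for the comparison with generalized split ratios.

We show that the exact constant is $8/9$. More precisely, we obtain the following results for schemes whose routes and split ratios are fixed in advance.

- On a symmetric network, no generalized two-phase scheme has more than $9/8$ times the optimal basic throughput. The same holds for three-phase schemes with separate tunnels for each phase, and up to a factor $1+2p$ when the three phases share circuits (Theorem 1).
- The constant $9/8$ is best possible, already for two phases. A symmetric network with 36 nodes shows a gain of at least 10% (Theorem 2).
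- With six phases and shared circuits, the gain on symmetric networks can approach $8/7$, even as $p\to0$ (Theorem 3).
- For two phases, the gain can approach 2 if link capacities are asymmetric. It can grow linearly with the number of nodes if ingress and egress capacities differ (Theorem 4).

The main contribution is Theorem 1. It is a lower bound on the maximum link utilization of every scheme in these classes, for every symmetric topology and for arbitrary node sizes. The example for Theorem 2 follows an idea of Goyal, Olver, and Shepherd [9], as discussed in Section VI.

Section II gives the traffic model, and Section III defines the routing schemes. Section IV describes an algorithm that converts a three-phase scheme into a basic one. Section V presents the worst-case topologies. Section VI discusses related work, and Section VII concludes. The proofs are in Appendices A and B.

### A. Notation

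The network is a strongly connected directed graph $G=(N,E)$ with $N=\{1,\dots,n\}$. Link $e=(a,b)$ has capacity $u_e=u_{ab}$. A set of point-to-point demands is *routable* if some multicommodity flow meets them within the link capacities. As in [1], a demand may be split over several paths. We write $\mathbf 1_k$ for the $k$th unit vector and $z^+$ for $\max\{z,0\}$.

## II. Traffic Variation Model

We use the hose model [7], [8]. Node $i$ has ingress capacity $R_i\ge0$ and egress capacity $C_i\ge 0$. It is a *terminal* if $R_i+C_i>0$. The set $\mathcal T$ consists of all nonnegative matrices $T=[t_{ij}]$ with zero diagonal such that

$$\sum_j t_{ij}\le R_i,\qquad \sum_j t_{ji}\le C_i\qquad\forall i\in N.$$

We assume that $\mathcal T$ contains a nonzero matrix.

The network is *symmetric* if every link $(a,b)$ has a reverse link with $u_{ba}=u_{ab}$, and $R_i=C_i$ for all $i$. The traffic matrices themselves need not be symmetric. We put

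$$p=\frac{\max_i R_i}{\sum_i R_i}.$$

Worst-case loads are governed by linear programming duality. For nonnegative numbers $c^{ij}$,

$$\max_{T\in\mathcal T}\sum_{i\ne j}c^{ij}t_{ij}=\min\Big\{\sum_iR_ix_i+\sum_jC_jy_j:\ x,y\ge0,\ \ x_i+y_j\ge c^{ij}\ \ \forall i\neq j\Big\}.\tag{1}$$

We call a feasible pair $(x,y)$ a *cover* of $c$. It is *optimal* if it attains the minimum.

## III. Overview of the Routing Schemes

### A. Basic Two-Phase Routing

The basic scheme chooses ratios $\alpha_k\ge0$ that sum to 1. It has throughput at least $\lambda$ if the demands $\lambda(\alpha_jR_i+\alpha_iC_j)$ from $i$ to $j$, for all $i\ne j$, are routable. Let $\lambda^*$ be its maximum throughput.

We will use the dual bound of [1, Section VIII]. Given link weights $w(e)\ge0$, let $SP(i,j)$ be the shortest path distance from $i$ to $j$, and put

$$V(k)=\sum_iR_i\,SP(i,k)+\sum_jC_j\,SP(k,j).$$

Any flow that meets the demands above has total weight at least $\lambda\sum_k\alpha_kV(k)$. Hence

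$$\lambda^*\le\frac{\sum_e u_ew(e)}{\min_kV(k)}.\tag{2}$$

### B. Generalized Schemes

An *$h$-phase scheme* specifies, for each pair $i\ne j$, a probability distribution on *routes* $(v_0,\dots,v_h)$ with $v_0=i$ and $v_h=j$. The nodes of a route are arbitrary and may repeat. The distribution does not depend on the traffic matrix. For $h=2$, its probabilities are the generalized split ratios $\alpha_k^{ij}$ of [2].

Traffic that moves from $a$ to $b$ in Phase $r$ uses the *tunnel* $\tau=(r,a,b)$. A tunnel with $a=b$ uses no link. Let $\phi^{ij}(\tau)$ be the probability that the route of $(i,j)$ has $v_{r-1}=a$ and $v_r=b$, and put $\phi^{ii}=0$. Since tunnels are provisioned statically, tunnel $\tau$ needs bandwidth

$$B(\tau)=\max_{T\in\mathcal T}\sum_{i,j}t_{ij}\,\phi^{ij}(\tau).$$

The throughput of the scheme is the largest $\lambda$ for which the demands $\lambda B(\tau)$ of all tunnels are routable together. Let $\lambda_h$ be the best throughput of an $h$-phase scheme.

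### C. Shared Circuits

One may instead provision a single *circuit* from $a$ to $b$ for all phases. It needs bandwidth

$$\hat B(a,b)=\max_{T\in\mathcal T}\sum_{i,j}t_{ij}\sum_r\phi^{ij}(r,a,b).$$

Let $\hat\lambda_h$ be the best throughput in this model. It is the optimum over all static virtual topologies and all fixed multipath routings in which a packet crosses at most $h$ circuits.

Finally, let $\lambda_{\rm OPT}$ be the largest $\lambda$ such that $\lambda T$ is routable for every $T\in\mathcal T$. From the definitions,

$$\lambda^*\le\lambda_2\le\lambda_3\le\cdots,\qquad \lambda_h\le\hat\lambda_h\le\lambda_{\rm OPT}.$$

The known guarantee is $\lambda_{\rm OPT}\le2\lambda^*$ whenever $R_i=C_i$ for all $i$ [3], [4].

## IV. Conversion Algorithm

In this section the network is symmetric. Scaling all $R_i$ changes all throughputs by the same factor, so we assume $\sum_iR_i=1$. Let $J$ be a random node with $\Pr[J=j]=R_j$.

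### A. Where the Constant Comes From

Consider a two-phase scheme with equal terminals in which $(i,j)$ and $(j,i)$ use the same ratios. Let $\mu_i$ be the average of the ratio vectors of source $i$ over its destinations. A natural choice for the basic ratios is the average of the vectors $\mu_i$.

A source $j$ can reach the distribution $\mu_i$ in two steps. It first sends traffic to the intermediate nodes that it would use for destination $i$. It then corrects the difference from $\mu_i$ by using the tunnels of $i$ in both directions.

Suppose that a tunnel of $i$ is used at full rate for a fraction $f$ of the destinations and is unused for the rest. Relative to the tunnel's bandwidth, the correction is $1-f$ for a fraction $f$ of the sources and $f$ for the others. The first step of source $i$ itself adds $f$. The total is

$$f+2f(1-f)=\tfrac98-2\left(f-\tfrac34\right)^2\le\tfrac98 .$$

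Two difficulties remain. When terminals are unequal, a tunnel that serves few destinations may have too little bandwidth for this calculation. Also, a middle tunnel of a three-phase scheme belongs to no single terminal. We handle the first difficulty by replacing the average with a nonlinear one, and the second by using covers.

### B. The Clipped Mean

For a nonnegative function $X$ of $J$, define its *clipped mean*

$$m(X)=\max\{b\ge0:\ \mathbb E\min\{X,2b\}\ge b\}.\tag{3}$$

The set in (3) is closed, contains 0, and is bounded by $\mathbb EX$, so the maximum exists. If $X$ is the indicator of an event of probability $f$, then $m(X)=f$ for $f\ge\frac12$, and $m(X)=0$ otherwise.

### C. The Algorithm

Take a three-phase scheme, and write $\phi^{ij}(k,l)$ for the probability of route $(i,k,l,j)$. Algorithm CONVERT has five steps.

1) *Symmetrize.* Replace $\phi^{ij}(k,l)$ by $\frac12\big(\phi^{ij}(k,l)+\phi^{ji}(l,k)\big)$. In the remaining steps, $\phi$ and $B$ refer to this new scheme.

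2) *Assign the middle tunnels to terminals.* For $k<l$, take an optimal cover $(x,y)$ of the numbers $\phi^{ij}(k,l)$, and set $x_i(k,l)=x_i$ and $x_i(l,k)=y_i$. Set $x_i(k,k)=\frac12$. By Step 1 and (1),
$$x_i(k,l)+x_j(l,k)\ge\phi^{ij}(k,l)\qquad\forall\, i,j,k,l,\tag{4}$$
$$\sum_iR_i\big(x_i(k,l)+x_i(l,k)\big)=B(2,k,l)\qquad\forall\, k\ne l.\tag{5}$$

3) *Cut the routes in two.* Give each node $i$ a private set $Y_i$ of virtual arcs. It contains an arc $\langle k\rangle$ from $i$ to $k$ for every $k$, and an arc $\langle k,l\rangle$ from $k$ to $l$ for every $k,l$. Define a flow $g^{ij}$ on $Y_i$ by
$$g^{ij}\langle k\rangle=\sum_l\phi^{ij}(k,l),\qquad g^{ij}\langle k,l\rangle=\frac{x_i(k,l)\,\phi^{ij}(k,l)}{x_i(k,l)+x_j(l,k)},$$
where $0/0=0$. In particular, $g^{ii}=0$.

4) *Remove the dependence on the destination.* Set $b_i(e)=m\big(g^{iJ}(e)\big)$ for each $e\in Y_i$.

5) *Output the split ratios.* For a vector $g$ on $Y_i$, write $\partial g=\sum_eg(e)(\mathbf 1_{{\rm head}(e)}-\mathbf 1_{{\rm tail}(e)})$. Set
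$$\mu_i=\mathbf 1_i+\partial b_i,\qquad \alpha=\sum_iR_i\mu_i .$$

The analysis of this algorithm gives our main result.

*Theorem 1:* On every symmetric network:

(a) $\lambda_3\le\frac98\lambda^*$;

(b) $\hat\lambda_2=\lambda_2\le\frac98\lambda^*$;

(c) $\hat\lambda_3\le\frac98(1+2p)\lambda^*$.

The proof is in Appendix A. As a consequence, on symmetric networks the FPTAS of [1] also approximates $\lambda_2$, $\hat\lambda_2$, and $\lambda_3$ within a factor of $\frac98(1+\epsilon)$.

The proof uses as intermediate nodes only terminals and intermediate nodes of the given scheme. Theorem 1 therefore remains true if all schemes must take their intermediate nodes from a prescribed set that contains the terminals. This covers the model of [1, Section VII-B], with separate router and optical switch nodes, when the links between them are symmetric.

## V. Worst-Case Topologies

Every link in this section has capacity 1. Nodes that are not terminals are called *relays*. The proofs are in Appendix B.

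### A. Tightness for Two Phases

Let $q=4^d$ with $d\ge1$. The terminals are the $q$ points of the affine space $\mathbb F_4^d$, each with $R_i=C_i=1$. There is one relay for each affine hyperplane. It is linked in both directions to every point *not* on that hyperplane.

*Theorem 2:* This network is symmetric, has $(7q-4)/3$ nodes, and satisfies $\lambda_2\ge\frac34q-1$ and $\lambda^*\le\frac23(q-1)$. Hence

$$\frac{\lambda_2}{\lambda^*}\ge\frac98-\frac{3}{8(q-1)} .$$

Together with Theorem 1, this shows that each of the ratios $\lambda_2/\lambda^*$, $\hat\lambda_2/\lambda^*$, and $\lambda_3/\lambda^*$ has supremum exactly $9/8$ over symmetric networks. Since $p=1/q$ here, Theorem 1(c) is also tight in the limit $p\to0$. Table I lists some members of the family.

**TABLE I. Gain from Generalized Split Ratios**

| Terminals | Nodes | $\lambda^*$ at most | $\lambda_2$ at least | Gain at least |
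|---|---|---|---|---|
| 16 | 36 | 10 | 11 | 10.0% |
| 64 | 148 | 42 | 47 | 11.9% |
| 256 | 596 | 170 | 191 | 12.3% |

### B. More Phases

Let $q$ be a positive multiple of 7, and let $K=4q/7$. The terminals are $1,\dots,q$, each with $R_i=C_i=1$. The relays are the members of

$$P=\Big\{v\in\{0,1,2\}^q:\sum_iv_i=K\Big\},\qquad Q=\Big\{z\in\{0,1,2\}^q:\sum_iz_i=K-1\Big\}.$$

Terminal $i$ is linked to $v\in P$ when $v_i=0$. Relay $z\in Q$ is linked to $v\in P$ when $v=z+\mathbf 1_i$ for some $i$. All links are present in both directions.

*Theorem 3:* These networks are symmetric, have $p=1/q$, and satisfy $\hat\lambda_6/\lambda^*\ge\frac87-o(1)$ as $q\to\infty$. They also satisfy $\lambda_h\ge(1-5/h)\hat\lambda_6$ for every $h\ge6$.

Since $8/7>9/8$, some limit on the number of phases is needed in Theorem 1, whether or not circuits are shared.

### C. Asymmetric Networks

*Theorem 4:* For every integer $q\ge2$:

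(a) there is a network with $2q$ nodes and $R_i=C_i$ for all $i$, but with asymmetric links, on which $\lambda_2/\lambda^*\ge2-2/q$;

(b) there is a tree with $2q+3$ nodes and symmetric links, but with unequal ingress and egress capacities, on which $\lambda_2/\lambda^*\ge q/2$.

Part (a) asymptotically matches the upper bound of [3], [4]. Thus, when $R_i=C_i$ for all $i$, symmetry of the links lowers the worst-case gain from exactly 2 to exactly $9/8$.

## VI. Related Work

Routing through a random intermediate node is due to Valiant [6]. It was adapted to backbone networks in [2] and [5]. Shepherd and Winzer [12] studied load balancing over a selected set of hubs. The throughput problem for the basic scheme and the dual bound (2) are from [1].

The closest work is that of Kodialam, Lakshman, and Sengupta. They proposed generalized split ratios in [2]. In [3] and [4], they gave polynomial-size linear programs for the generalized scheme and for direct source–destination routing, and they proved the factor 2 quoted above. Oki [13] also optimizes ratios that depend on the source and the destination. In that work both phases follow shortest paths, a restriction that our theorems do not address.

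A related question arises in virtual private network design, where the objective is a linear cost. Goyal, Olver, and Shepherd [9] proved that routing through one hub is optimal among single-path routings for symmetric hose traffic. They also showed that multipath routing can be cheaper; see also Olver's thesis [10]. The idea behind Theorem 2, a bipartite network in which each relay serves most of the terminals, comes from that line of work. As we recall, the value $9/8$ also occurs there as a lower bound on the cost gap, and we claim no priority for it as a lower bound. Our contribution is the matching upper bound for two and three phases.

Expressing worst-case loads through covers, as in (1), is standard; see [4], [11]. We do not know of an earlier use of the clipped mean or of the conversion in Section IV.

## VII. Conclusion

On a symmetric network, the basic scheme of [1] achieves at least $8/9$ of the throughput of every fixed routing over static circuits with one intermediate router. It achieves the same fraction against three-phase schemes with separate tunnels, and the fraction is exact in both cases. Within these classes, giving up indirection gains at most 12.5%.

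We have not determined the worst-case gain for four or more phases. In particular, we do not know whether $9/8$ remains valid for four or five. We also do not know whether the factor $1+2p$ in Theorem 1(c) can be removed.

## Appendix

### A. Proof of Theorem 1

We first prove two lemmas on the clipped mean, then analyze Algorithm CONVERT, and finally deduce the theorem. Throughout, the network is symmetric and $\sum_iR_i=1$. All random variables are functions of $J$.

For $X\ge0$, define

$$L(X)=\mathbb EX+\mathbb E|X-m(X)|,$$

$$H(X)=\max\{\mathbb E[WX]:\ 0\le W\le2,\ \mathbb EW\le1\}.\tag{6}$$

Thus $H(X)$ is the average of the upper half of the distribution of $X$, and $H(X)\le\max X$. We also have

$$H(X)=\int_0^\infty\min\{1,\,2\Pr[X>t]\}\,dt.\tag{7}$$

To see this, write $\mathbb E[WX]=\int_0^\infty\mathbb E[W;\,X>t]\,dt$. The integrand is at most that of (7). Equality holds for all $t$ when $W$ is assigned greedily to the largest values of $X$.

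*Lemma 1:* We have $m(X)\le\mathbb EX$. If $X_1,\dots,X_s\ge0$ and $\sum_rX_r\le X$, then $\sum_rm(X_r)\le m(X)$.

*Proof:* The first claim is immediate from (3). For the second, let $b_r=m(X_r)$ and $b=\sum_rb_r$. Then $\min\{X,2b\}\ge\sum_r\min\{X_r,2b_r\}$. Taking expectations gives $\mathbb E\min\{X,2b\}\ge b$. ∎

*Lemma 2:* For every $X\ge0$, we have $L(X)\le\frac98H(X)$.

*Proof:* Let $b=m(X)$. If $b=0$, then $\Pr[X>0]<\frac12$, since otherwise a small positive number would qualify in (3). By (7), $H(X)=2\mathbb EX=L(X)$.

Now let $b>0$. Put $X'=\min\{X,2b\}$ and $\sigma=\mathbb E(X-2b)^+$. By continuity and the maximality of $b$, we have $\mathbb EX'=b$. Markov's inequality then gives $\Pr[X\ge2b]\le\frac12$, so (7) yields

$$H(X)=H(X')+2\sigma.$$

Let $I$ be the indicator of the event $X>b$. Put $f=\mathbb EI$ and $\rho=\max\{f,1-f\}$. Because $X'$ has mean $b$, we can define

$$\Delta=\mathbb E(X'-b)^+=\mathbb E(b-X')^+.$$

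Since $0\le X'\le2b$, the first expression is at most $fb$ and the second is at most $(1-f)b$. Hence $0\le\Delta\le(1-\rho)b$.

The weight $W=1+(I-f)/\rho$ lies in $[0,2]$ and has mean 1. It satisfies

$$\mathbb E[WX']=b+\frac{\mathbb E[(I-f)(X'-b)]}{\rho}=b+\frac\Delta\rho .$$

Therefore $H(X)\ge b+\Delta/\rho+2\sigma$. On the other hand, the identity $X+|X-b|=b+2(X-b)^+$ gives $L(X)=b+2\Delta+2\sigma$. It remains to show that

$$b+2\Delta\le\tfrac98\,(b+\Delta/\rho).$$

This inequality is linear in $\Delta$ and holds at $\Delta=0$. At $\Delta=(1-\rho)b$ it reads $3-2\rho\le9/(8\rho)$, which is equivalent to $(4\rho-3)^2\ge0$. ∎

For a three-phase scheme, define the *reduced bandwidths*

$$A(1,i,k)=R_i\,H\big(\phi^{iJ}(1,i,k)\big),\qquad A(3,l,j)=R_j\,H\big(\phi^{Jj}(3,l,j)\big),$$

and $A(2,k,l)=B(2,k,l)$.

*Lemma 3:* If the demands $\lambda A(\tau)$ of a three-phase scheme are routable, then $\lambda^*\ge\frac89\lambda$.

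*Proof:* We follow the steps of Algorithm CONVERT.

*Symmetrization preserves the hypothesis.* Consider the mirror scheme, which gives route $(i,k,l,j)$ probability $\phi^{ji}(l,k)$. Since $\mathcal T$ is closed under transposition, its reduced bandwidth on tunnel $(r,a,b)$ equals the original one on $(4-r,b,a)$. Reversing the given flow routes these demands, because link capacities are symmetric.

Each $A(\tau)$ is a maximum of linear functions of $\phi$ and is therefore convex. So the average of the two schemes also satisfies the hypothesis. From now on, $\phi^{ij}(k,l)=\phi^{ji}(l,k)$. In particular,

$$A(1,i,k)=A(3,k,i)=R_i\,H\big(g^{iJ}\langle k\rangle\big).\tag{8}$$

By (4) and Step 3,

$$g^{ij}\langle k,l\rangle\le x_i(k,l),\qquad g^{ij}\langle k,l\rangle+g^{ji}\langle l,k\rangle=\phi^{ij}(k,l).\tag{9}$$

*The two halves of a route meet.* Put $\nu^{ij}=\mathbf 1_i+\partial g^{ij}$. For $i\ne j$ we have $\sum_kg^{ij}\langle k\rangle=1$, so (9) gives

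$$\nu^{ij}=\sum_{k,l}\Big(g^{ji}\langle l,k\rangle\,\mathbf 1_k+g^{ij}\langle k,l\rangle\,\mathbf 1_l\Big).$$

Exchanging the names $k$ and $l$ shows that

$$\nu^{ij}=\nu^{ji}.\tag{10}$$

This identity is trivial for $i=j$.

*The output is a probability vector.* We have

$$\mu_i=\Big(1-\sum_kb_i\langle k\rangle\Big)\mathbf 1_i+\sum_k\Big(b_i\langle k\rangle-\sum_lb_i\langle k,l\rangle\Big)\mathbf 1_k+\sum_{k,l}b_i\langle k,l\rangle\,\mathbf 1_l .$$

For every $j$, we have $\sum_kg^{ij}\langle k\rangle\le1$ and $\sum_lg^{ij}\langle k,l\rangle\le g^{ij}\langle k\rangle$. By Lemma 1, all coefficients above are nonnegative. They sum to 1. Thus each $\mu_i$, and hence $\alpha$, is a probability vector.

*The basic demands can be routed on the virtual arcs.* We allow negative flow on a virtual arc, meaning flow in the opposite direction. For a source $j$, let $F_j$ be the sum over all $i$ of

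$$R_iR_j\,g^{ji}\ \text{ on }Y_j\qquad\text{and}\qquad R_iR_j\,(b_i-g^{ij})\ \text{ on }Y_i.$$

By (10),

$$\partial F_j=R_j\sum_iR_i\big[(\nu^{ji}-\mathbf 1_j)+(\mu_i-\nu^{ij})\big]=R_j(\alpha-\mathbf 1_j).$$

A path decomposition of $F_j$ therefore sends $\alpha_kR_j$ from $j$ to each $k\ne j$. These are the Phase 1 demands of the basic scheme. The reversed paths meet its Phase 2 demands.

Fix an arc $e\in Y_i$. The two phases together load each direction of $e$ by at most

$$\sum_j|F_j(e)|\le R_i\sum_jR_j\,g^{ij}(e)+R_i\sum_jR_j\,|b_i(e)-g^{ij}(e)|=R_i\,L\big(g^{iJ}(e)\big).$$

Here the first sum comes from the first part of $F_i$, and the second comes from the second parts of all the $F_j$. By Lemma 2, each direction of $e$ carries at most

$$\tfrac98R_i\,H\big(g^{iJ}(e)\big).\tag{11}$$

*The virtual arcs fit in the tunnels.* Loops can be ignored. Map the two directions of $\langle k\rangle\in Y_i$ to the tunnels $(1,i,k)$ and $(3,k,i)$. By (8) and (11), each of these tunnels receives at most $9/8$ of its reduced bandwidth.

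For $k\ne l$, map to tunnel $(2,k,l)$ the forward direction of $\langle k,l\rangle$ and the backward direction of $\langle l,k\rangle$, in every $Y_i$. By (11), (9), and (5), this tunnel receives at most

$$\tfrac98\sum_iR_i\big(x_i(k,l)+x_i(l,k)\big)=\tfrac98A(2,k,l).$$

After multiplying all flows by $\frac89\lambda$, every tunnel $\tau$ carries at most $\lambda A(\tau)$. Substituting the physical routing of each tunnel gives a basic routing with throughput at least $\frac89\lambda$. ∎

*Proof of Theorem 1:* Suppose first that some node $o$ has $R_o>\frac12$. The basic scheme with $\alpha_o=1$ has demand $R_j$ in each direction between $o$ and each $j\ne o$, and no other demands. This demand matrix belongs to $\mathcal T$. Hence $\lambda^*=\lambda_{\rm OPT}$, and all three parts follow. From now on, assume $p\le\frac12$.

*Part (a).* By Lemma 3, it suffices to show that $A(\tau)\le B(\tau)$ for every tunnel. For $\tau=(1,i,k)$, let $W$ attain the maximum in (6) for $X=\phi^{iJ}(\tau)$. Set $t_{ij}=R_iR_jW(j)$ for $j\ne i$, and set all other entries to zero. Row $i$ sums to at most $R_i$, and $t_{ij}\le2pR_j\le R_j$. So this matrix lies in $\mathcal T$. Since $\phi^{ii}=0$, it puts load exactly $A(\tau)$ on $\tau$. The transposed argument handles Phase 3, and Phase 2 holds by definition.

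*Parts (b) and (c).* Take a scheme with shared circuits and at most three phases. Delete all cycles from its routes. This increases no bandwidth, and each route becomes a simple path of at most three circuits.

We rewrite the result as a three-phase scheme. A path of three circuits is written $(i,k,l,j)$, and a path of two circuits is written $(i,k,k,j)$. A path consisting of the single circuit $(a,b)$ may be written $(a,b,b,b)$ or $(a,a,a,b)$. We divide it between these two forms as follows.

Fix $a\ne b$, and let $(x,y)$ be an optimal cover of the probabilities with which the pairs use circuit $(a,b)$. Put

$$\xi=\sum_{i\ne a}R_ix_i,\qquad \eta=\sum_{j\ne b}R_jy_j,$$

so that

$$\hat B(a,b)=R_ax_a+R_by_b+\xi+\eta.\tag{12}$$

The pair $(a,b)$ uses this circuit only through its one-circuit path, which has probability at most $x_a+y_b$. Assign at most $x_a$ of this probability to the first form and at most $y_b$ to the second. This choice affects no tunnel between any other ordered pair of distinct nodes.

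We now have $\phi^{ab}(1,a,b)\le x_a$, and $\phi^{aj}(1,a,b)\le x_a+y_j$ for $j\ne b$. The hose constraints and (6), respectively, give

$$B(1,a,b)\le R_ax_a+\eta,\qquad A(1,a,b)\le R_ax_a+2p\,\eta.\tag{13}$$

In the same way,

$$B(3,a,b)\le R_by_b+\xi,\qquad A(3,a,b)\le R_by_b+2p\,\xi.\tag{14}$$

If the original scheme has two phases, the middle phase is idle. By (12)–(14), $B(1,a,b)+B(3,a,b)\le\hat B(a,b)$. Dropping the idle phase shows that $\lambda_2\ge\hat\lambda_2$. Since $\lambda_2\le\hat\lambda_2$ and $\lambda_2\le\lambda_3$, part (b) follows from part (a).

For three phases, a simple path can use $(a,b)$ as its middle circuit only if its source is not $a$ and its destination is not $b$. Hence $A(2,a,b)\le\xi+\eta$. By (12)–(14),

$$\sum_{r=1}^3A(r,a,b)\le(1+2p)\,\hat B(a,b).$$

If the shared scheme has throughput $\lambda$, the demands $\lambda A(\tau)/(1+2p)$ are therefore routable. Lemma 3 gives part (c). ∎

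### B. Proofs of Theorems 2, 3, and 4

We use the following observation throughout. Suppose that all ingress and egress capacities are at most 1, and that the pairs using a given tunnel or circuit have a common source or a common destination. If each of these pairs sends at most a fraction $\theta$ of its traffic through it, then bandwidth $\theta$ suffices. Pairs that can carry no traffic are ignored.

*Proof of Theorem 2:* The hyperplanes form $(q-1)/3$ parallel classes of four hyperplanes each. This gives the stated number of nodes. A terminal is adjacent to three relays in each class, so it has $q-1$ neighbors.

Two distinct points lie on a common hyperplane in exactly $(q/4-1)/3$ classes. They have three common neighbors in each such class and two in every other class. Their number of common neighbors is thus

$$c=\frac{2(q-1)}3+\frac{q/4-1}3=\frac{3q}4-1.$$

Split the traffic of each pair equally among its common neighbors. Each link is then one tunnel, and bandwidth $1/c$ suffices for it. Hence $\lambda_2\ge c$.

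For the basic scheme, apply (2) with unit weights. The numerator is $2q(q-1)$. The graph is bipartite, so a relay is at distance 1 from $3q/4$ terminals and at distance at least 3 from the other $q/4$. Thus $V(k)\ge3q$ for a relay $k$. For a terminal $k$, we have $V(k)=4(q-1)\ge3q$. Hence $\lambda^*\le2(q-1)/3$. ∎

*Proof of Theorem 3:* Let $D$ be the number of $v\in P$ with $v_i=0$. It does not depend on $i$.

*A six-phase scheme.* Fix terminals $i\ne j$ and a relay $v\in P$ with $v_i=0$. Go from $i$ to $v$. While the $j$th coordinate is positive, subtract $\mathbf 1_j$ and then add $\mathbf 1_i$. Finally, go to $j$. This path has $2+2v_j\le6$ links.

The coordinates other than $i$ and $j$ are constant along the path, and they determine $v$. So the $D$ paths of the pair $(i,j)$ are link-disjoint. Split the traffic of the pair equally among them, and make each link a circuit.

Links of the form $(i,v)$ or $(z,z+\mathbf 1_i)$ are used only by source $i$. Links of the form $(v,v-\mathbf 1_j)$ or $(v,j)$ are used only for destination $j$. Bandwidth $1/D$ therefore suffices on every circuit, and $\hat\lambda_6\ge D$.

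*The basic scheme.* Give weight 2 to the links at terminals and weight 1 to the others. Counting each pair of opposite links once, there are $qD$ of the first kind and $q(|P|-D)$ of the second. The numerator in (2) is thus $2q(|P|+D)$.

For a terminal $i$, define

$$\pi_i(i)=0,\qquad\pi_i(j)=4,\qquad\pi_i(v)=2+2v_i,\qquad\pi_i(z)=3+2z_i$$

for terminals $j\ne i$, for $v\in P$, and for $z\in Q$. Across any link, $\pi_i$ changes by at most the weight of that link. Hence $SP(i,k)=SP(k,i)\ge\pi_i(k)$. Summing over $i$ gives, for every node $k$,

$$V(k)\ge2\min\{4q-4,\ 2q+2K,\ 3q+2K-2\}=\frac{44q}{7},$$

where we used $q\ge7$. By (2), $\lambda^*\le7(|P|+D)/22$. Therefore

$$\frac{\hat\lambda_6}{\lambda^*}\ge\frac{22}{7}\cdot\frac{D}{|P|+D}.\tag{15}$$

*The limit.* Draw $q$ independent coordinates that take the values $0,1,2$ with probabilities $\frac47,\frac27,\frac17$. Every vector in $P$ has probability $(4/7)^q2^{-K}$, so conditioning on $P$ gives the uniform distribution on $P$.

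The event $P$ occurs whenever the three values appear exactly $4q/7$, $2q/7$, and $q/7$ times. By Stirling's formula, it has probability $\Omega(1/q)$. By Hoeffding's inequality, the fraction of zero coordinates differs from $4/7$ by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2q}$.

The conditional mean of this fraction, which is $D/|P|$, therefore tends to $4/7$. The right side of (15) tends to $\frac{22}7\cdot\frac4{11}=\frac87$.

*Separate tunnels.* Take any six-phase scheme with shared circuits, and let $h\ge6$. Delay each route at its source by a number of phases chosen uniformly from $\{0,\dots,h-6\}$, and let it wait at its destination afterward. For $a\neq b$, each of the $h$ tunnels from $a$ to $b$ then needs bandwidth at most $\hat B(a,b)/(h-5)$. Hence $\lambda_h\ge(1-5/h)\hat\lambda_6$. ∎

*Proof of Theorem 4:* For part (a), take terminals $1,\dots,q$ with $R_i=C_i=1$, and relays $1',\dots,q'$. The links are $(i,i')$ for all $i$, and $(i',j)$ for all $j\ne i$. Sending all traffic of source $i$ through $i'$ gives $\lambda_2\ge1$.

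Put weight 1 on the links $(i,i')$ and weight 0 on the others. Then $V(k)=2q-2$ at a terminal and $V(k)\ge2q-1$ at a relay. By (2), $\lambda^*\le q/(2q-2)$.

For part (b), link a node $o$ to two relays, and link each relay to $q$ leaves of its own, all in both directions. Set $C_o=1$ and $R_i=1$ at each leaf. All other ingress and egress capacities are zero. Sending the traffic of each leaf through its own relay gives $\lambda_2\ge1$.

Put weight 1 on the two links entering $o$ and weight 0 on the others. For every node $k$, at least $q$ leaves must cross one of these two links to reach $k$. Thus $V(k)\ge q$, and (2) gives $\lambda^*\le2/q$. ∎
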